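\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Distributed Maximum Matching Verification\\ by Summing Alternating Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Kuhn showed that a randomized \CONGEST{} algorithm can test
whether a matching $M$ of a connected network is maximum. It confirms a
maximum matching in $O(|M|)$ rounds and refutes any other matching in
$O(D+\ell)$ rounds, with high probability. Here $D$ is the diameter and
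$\ell$ is the length of a shortest augmenting path. We give a short proof
of this theorem with a different algorithm. The edges receive random
weights from a field of characteristic two, and the nodes sum the weights
of all alternating walks that start at free nodes. With high probability,
the first nonzero sum at a free node appears after exactly $\ell$ steps.
The analysis is one cancellation argument, and it needs no clustering,
blossoms or determinants. The algorithm never rejects a maximum matching.
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A matching of a graph $G=(V,E)$ is a set $M$ of edges no two of which
share a node. It is \emph{maximum} if no matching has more edges. By
Berge's theorem~\cite{berge}, $M$ is maximum if and only if it has no
augmenting path. In bipartite graphs, a breadth first search finds such a
path if there is one. In general graphs, the search may go around an odd
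cycle and return through nodes that it has already used. This paper is
about a simple way to handle that problem in a distributed network.

\para{Distributed maximum matching:}
We work in the \CONGEST{} model~\cite{peleg00}. The network is a connected
simple graph $G$ with $n\ge2$ nodes and diameter $D$. The nodes have
distinct $O(\log n)$-bit identifiers and private random bits. They operate
in synchronous rounds, and an edge carries $O(\log n)$ bits per round in
each direction. Local computation is free. In the verification problem,
each node is told which of its edges, if any, lies in $M$, and all nodes
must decide whether $M$ is maximum.

\para{Our contribution:}
We give a new proof of the main theorem of Ahmadi and Kuhn~\cite{ak}, in
the following form.

\begin{theorem}\label{thm:main}
For every constant $c\ge1$, there is a randomized \CONGEST{} algorithm
that behaves as follows on every connected graph $G$ with a matching $M$.
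\begin{enumerate}
\item[(a)] If $M$ is maximum, then all nodes accept within $O(|M|)$
rounds, whatever the random choices.
\item[(b)] Otherwise, with probability at least $1-n^{-c}$, all nodes
reject within $O(D+\ell)$ rounds, where $\ell$ is the length of a shortest
augmenting path.
\end{enumerate}
\end{theorem}

The algorithm evaluates one linear recurrence, equation~\eqref{eq:rec}, at
a random point. Three textbook facts are used without proof: Berge's
theorem, the construction of a BFS tree in $O(D)$ rounds, and the
Schwartz--Zippel lemma. Like the algorithm of~\cite{ak}, ours detects an
augmenting path but does not construct it.

\para{Distributed exact matching algorithms:}
The proof in~\cite{ak} grows a cluster around each free node and shows
that some shortest augmenting path splits between two clusters. To keep
the search on paths, it sends delayed flows backwards through each
cluster. These flows are encoded by random values that cancel at the stem
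of an odd cycle. Most of the work goes into showing that the flows give
every node its correct odd and even alternating distances within its
cluster. That argument uses tenacities and separators from Vazirani's
analysis of the Micali--Vazirani algorithm~\cite{vazirani}.

Kitamura and Izumi~\cite{ki} and Izumi, Kitamura and
Yamaguchi~\cite{iky24} use the algorithm of~\cite{ak} as a subroutine to
compute a maximum matching, the latter in a number of rounds nearly linear
in its size. The same three authors later gave a shorter treatment of
shortest alternating paths~\cite{iky25}. It rests on a structure theorem
for alternating base trees, and they apply it to sequential exact matching
and to distributed and streaming approximation. We are not aware of a
proof of Theorem~\ref{thm:main} other than that of~\cite{ak}. The proof
below needs no structure theory of shortest alternating paths. It does not
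produce the clustering of~\cite{ak}, which the theorem does not require.

\para{Additional related work:}
The algebraic method that we use is well established. Testing for
matchings by evaluating a polynomial at a random point is due to
Lov\'asz~\cite{lovasz}, building on Tutte~\cite{tutte}. Summing over walks
in characteristic two, so that unwanted walks cancel when a closed subwalk
is reversed, is a standard device in parameterized algorithms; see
Bj\"orklund, Husfeldt, Kaski and Koivisto~\cite{bhkk}. Closest to our
argument is the algorithm of Bj\"orklund, Husfeldt and Taslaman~\cite{bht}
for a shortest cycle through specified elements. It also looks for the
least length at which a walk polynomial is nonzero, and it combines
reversal with the minimality of that length. Wahlstr\"om~\cite{wahlstrom}
treated the same problem with the Tutte matrix. What we add is a short
cancellation proof for alternating walks (Lemma~\ref{lem:square}), and the
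observation that their sum can be evaluated with one small message per
edge and step.

\para{Mathematical notation:}
Edges of $M$ are \emph{matched} and all other edges are \emph{unmatched}.
A node is \emph{free} if it lies on no matched edge. A \emph{walk} of
length $|W|=t$ from $v_0$ to $v_t$ is a sequence
$W=\langle v_0,\dots,v_t\rangle$ in which consecutive nodes are adjacent.
Its \emph{reverse} is $\langle v_t,\dots,v_0\rangle$, and $\circ$ denotes
concatenation. A walk may repeat nodes and edges, and it is a \emph{path}
if its nodes are distinct. It is \emph{alternating} if exactly one of any
two consecutive edges is matched. An \emph{augmenting path} is an
alternating path between two distinct free nodes. We put $\ell=\infty$ if
there is no augmenting path.

\section{Outline of Our Approach}\label{sec:outline}

As in~\cite{ak}, the theorem reduces to detecting a shortest augmenting
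path in time linear in its length.

\begin{lemma}\label{lem:detect}
Let $c\ge1$ be a constant, and suppose that the nodes know $n$ and start
together. There is a randomized \CONGEST{} procedure, with rounds numbered
$0,1,2,\dots$, in which nodes may raise an alarm, such that:
\begin{enumerate}
\item[(i)] no alarm is raised in any round $t<\ell$;
\item[(ii)] if $\ell<\infty$, then with probability at least $1-n^{-c}$ an
alarm is raised in round $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The nodes elect a leader and build a BFS tree from it, which takes $O(D)$
rounds deterministically~\cite{peleg90,peleg00}. The height $h$ of the
tree satisfies $h\le D\le2h$. After a convergecast and a broadcast, all
nodes know $n$, $|M|$, $h$ and a common starting time. They then run the
procedure of Lemma~\ref{lem:detect} through round $2|M|+1$. A node that
raises an alarm or hears of one tells its neighbors and rejects. A node
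that has neither raised nor heard of an alarm by the end of round
$2|M|+1+2h$ accepts.

If $M$ is maximum, then $\ell=\infty$, so there is no alarm and all nodes
accept after $O(D+|M|)$ rounds. Alternate edges of a path of length $D$
form a matching of size $\lceil D/2\rceil$. Hence $D\le2|M|$, which
gives~(a).

If $M$ is not maximum, then an augmenting path exists by Berge's theorem,
and $\ell\le2|M|+1$. With probability at least $1-n^{-c}$, an alarm is
raised in round $\ell$. Every node then knows of it by round
$\ell+D\le2|M|+1+2h$, which gives~(b).
\end{proof}

\subsection{Walks Instead of Paths: The Challenges}

Alternating walks are easy to explore, because extending a walk requires
no knowledge of the nodes it has visited. However, an alternating walk
between two free nodes may repeat a matched edge.
Figure~\ref{fig:walks} shows the two ways in which this happens.

\begin{figure}[ht]
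\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[v] (f) at (0,0.6) {$f$};
\node[v] (g) at (0,-0.6) {$g$};
\node[v] (a) at (1.3,0) {$a$};
\node[v] (b) at (2.6,0) {$b$};
\node[v] (y) at (3.9,0.6) {$y$};
\node[v] (z) at (3.9,-0.6) {$z$};
\draw[very thick] (a)--(b) (y)--(z);
\draw[thick,dotted] (f)--(a) (g)--(a) (b)--(y) (b)--(z);
\node[v] (f2) at (6.5,0.6) {$f$};
\node[v] (a2) at (7.8,0.6) {$a$};
\node[v] (b2) at (9.1,0.6) {$b$};
\node[v] (g2) at (10.4,0.6) {$g$};
\node[v] (y2) at (9.1,-0.6) {$y$};
\node[v] (z2) at (7.8,-0.6) {$z$};
\draw[very thick] (a2)--(b2) (y2)--(z2);
\draw[thick,dotted] (f2)--(a2) (b2)--(g2) (b2)--(y2) (z2)--(a2);
\end{tikzpicture}
\caption{A walk from $f$ to $g$ can repeat $\{a,b\}$ in opposite
directions (left) or in the same direction (right). Solid edges are
matched.}
\label{fig:walks}
\end{figure}

On the left, $M$ is maximum, and yet $\langle f,a,b,y,z,b,a,g\rangle$ is
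an alternating walk. It has a twin that goes around the triangle the other
way. The two walks use the same edges, so they cancel when we count modulo
two. On the right, the walk $\langle f,a,b,y,z,a,b,g\rangle$ has no twin.
Here, removing the cycle leaves a shorter alternating walk from $f$
to~$g$.

In general, the shortened walk need not be a path, and cycles of the two
kinds can be interleaved. We therefore shorten the whole sum at once. If
the sums over all shorter walks vanish, then the walks of the second kind
contribute nothing either.

\section{Detecting a Shortest Augmenting Path}\label{sec:alg}

\subsection{The Walk Polynomials}

Take one variable $x_e$ for each edge $e$, matched or not, and work in the
polynomial ring $\mathbb F_2[x_e:e\in E]$. The \emph{weight} of a walk
$W=\langle v_0,\dots,v_t\rangle$ is the monomial
$w(W)=\prod_{i=1}^t x_{\{v_{i-1},v_i\}}$. Its degree in $x_e$ is the
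number of times that $W$ traverses $e$. The \emph{total weight} of a
finite set of walks is the sum of their weights.

Let $p_t(v)$ be the total weight of the alternating walks of length $t$
that start at any free node and end at $v$. Thus $p_0(v)$ is $1$ if $v$ is
free and $0$ otherwise. A walk leaves a free node on an unmatched edge, so
the $t$-th edge of these walks lies in
\[
E_t:=\begin{cases}E\setminus M&\text{if $t$ is odd,}\\
M&\text{if $t$ is even.}\end{cases}
\]
Grouping the walks by their last edge gives
\begin{equation}\label{eq:rec}
p_t(v)=\sum_{u:\,\{u,v\}\in E_t}x_{\{u,v\}}\,p_{t-1}(u)\qquad(t\ge1).
\end{equation}
The following property of these polynomials is proved in
Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:paths}
Let $g$ be a free node and let $t\ge1$. If no augmenting path of length
less than $t$ ends at $g$, then $p_t(g)$ is the total weight of the
augmenting paths of length $t$ that end at $g$.
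\end{lemma}

\subsection{The Walk Sum Algorithm}

Let $K$ be the field with $2^k$ elements, where
$k=\lceil(c+1)\log_2n\rceil$. All nodes represent $K$ in the same way, say
by the lexicographically first irreducible polynomial of degree $k$ over
$\mathbb F_2$.

\begin{description}
\item[Round $0$.] For each edge $e$, the endpoint with the smaller
identifier draws $\xi_e\in K$ uniformly and independently, and sends it to
the other endpoint. Each node $v$ sets $s_0(v)=1$ if it is free and
$s_0(v)=0$ otherwise.
\item[Round $t\ge1$.] Each node $v$ sends $s_{t-1}(v)$ to its neighbors
and computes
\[
s_t(v)=\sum_{u:\,\{u,v\}\in E_t}\xi_{\{u,v\}}\,s_{t-1}(u).
\]
If $v$ is free and $s_t(v)\ne0$, then $v$ raises an alarm.
\end{description}

\section{The Analysis of the Walk Sum Algorithm}\label{sec:analysis}

We first prove Lemma~\ref{lem:paths} with the help of two lemmas, and then
deduce Lemma~\ref{lem:detect}.

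\subsection{Cancellation of Walks}

\begin{lemma}\label{lem:reverse}
A finite set of walks of odd length that is closed under reversal has
total weight $0$.
\end{lemma}

\begin{proof}
If $\langle v_0,\dots,v_{2i+1}\rangle$ were its own reverse, then
$v_i=v_{i+1}$, but $G$ has no loops. So reversal splits the set into pairs
of equal weight, and each pair sums to $0$.
\end{proof}

\begin{lemma}\label{lem:square}
Let $g$ be a free node and let $t\ge1$. If $p_r(g)=0$ for all $1\le r<t$,
then $p_t(g)$ has degree at most one in $x_e$ for every $e\in M$.
\end{lemma}

\begin{proof}
Let $e=\{a,b\}\in M$. Take an alternating walk $W$ of any length from a
free node to $g$ that traverses $e$. Cut it just before the first
traversal of $e$ and just after the last. This gives $W=A\circ B\circ C$,
where
\begin{itemize}
\item $A$ is an alternating walk from a free node to $a$ or $b$ that does
not traverse $e$;
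\item $B$ is an alternating walk whose first and last edges are $e$;
\item $C$ is an alternating walk from $a$ or $b$ to $g$ that does not
traverse $e$.
\end{itemize}
Conversely, take any three such walks whose endpoints fit. The last edge
of $A$ and the first edge of $C$ are unmatched, since $e$ is the only
matched edge at $a$ or $b$. So $A\circ B\circ C$ is alternating, and
cutting it returns $A$, $B$ and $C$. The decomposition is therefore a
bijection. Moreover, $W$ traverses $e$ exactly once if and only if
$|B|=1$.

Consider the possible middle pieces $B$ of a given length $j$. There are
none unless $j$ is odd. Those from $a$ to $a$ have total weight $0$ by
Lemma~\ref{lem:reverse}, and so do those from $b$ to $b$. Those from $a$
to $b$ have, by reversal, the same total weight as those from $b$ to $a$.
Call this common weight $\beta_j$. Let $\gamma_i$ be the sum of $w(A)w(C)$
over all pairs $(A,C)$ with $|A|+|C|=i$ in which $A$ ends at one endpoint
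of $e$ and $C$ starts at the other. Summing over $B$ for each fixed pair
$(A,C)$ shows that
\begin{equation}\label{eq:factor}
\text{the walks $W$ with $|B|=j$ and $|A|+|C|=i$ have total weight }
\beta_j\gamma_i.
\end{equation}

We use~\eqref{eq:factor} twice. First let $j=1$, so that $\beta_1=x_e$.
Then $x_e\gamma_i$ is the sum of the terms of $p_{i+1}(g)$ that have
degree exactly one in $x_e$. For $0\le i\le t-2$ we have $p_{i+1}(g)=0$,
and hence $\gamma_i=0$. Second, the terms of $p_t(g)$ that have degree at
least two in $x_e$ sum to
\[
\sum_{j=2}^{t}\beta_j\gamma_{t-j}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
We use induction on $t$. No augmenting path of length less than $t$ ends
at $g$, so the induction hypothesis gives $p_r(g)=0$ for $1\le r<t$. (For
$t=1$ this is vacuous.) By Lemma~\ref{lem:square}, every monomial that is
divisible by $x_e^2$ for some $e\in M$ has coefficient $0$ in $p_t(g)$. A
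walk has such a monomial as its weight exactly when it repeats a matched
edge. Hence $p_t(g)$ is the total weight of the alternating walks
$\langle v_0,\dots,v_t\rangle$ from a free node to $g$ that repeat no
matched edge.

The first and last edges of such a walk are unmatched. So $t$ is odd, and
$\{v_1,v_2\},\{v_3,v_4\},\dots,\allowbreak\{v_{t-2},v_{t-1}\}$ are
distinct edges of $M$. As $M$ is a matching, the nodes
$v_1,\dots,v_{t-1}$ are distinct, and none of them is free. Thus the walks
with $v_0\ne g$ are exactly the augmenting paths of length $t$ that end at
$g$. The walks with $v_0=g$ form a set closed under reversal, so they
contribute $0$ by Lemma~\ref{lem:reverse}.
\end{proof}

\subsection{Evaluation in the CONGEST Model}

The Schwartz--Zippel lemma~\cite{schwartz,zippel} states that a nonzero
polynomial of total degree $d$ over a finite field $K$ vanishes at a
uniformly random point with probability at most $d/|K|$.

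\begin{proof}[Proof of Lemma~\ref{lem:detect}]
We run the walk sum algorithm. Each message is one element of $K$, so it
has $k=O(\log n)$ bits. Since $K$ contains $\mathbb F_2$,
recurrence~\eqref{eq:rec} shows that $s_t(v)$ is the value of $p_t(v)$ at
the point $(\xi_e)_{e\in E}$.

If $1\le t<\ell$, then $p_t(g)=0$ for every free node $g$ by
Lemma~\ref{lem:paths}. This proves~(i).

Now let $\ell<\infty$, and let $g$ be an endpoint of a shortest augmenting
path. By Lemma~\ref{lem:paths}, $p_\ell(g)$ is the total weight of a
nonempty set of paths that end at $g$. A path that ends at $g$ is
determined by its edge set, so these weights are distinct monomials. Hence
$p_\ell(g)$ is a nonzero polynomial of degree $\ell<n$, and
\[
\Pr[s_\ell(g)=0]\le \ell/|K|\le n^{-c}.
\]
This proves~(ii), and it completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Given a bound $L\ge\ell$, the algorithm of~\cite{ak} also names two free
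nodes that are joined by an augmenting path of length at most $L$, in
$O(L)$ rounds. This is not part of the theorem, but a second run recovers
it. Lemmas~\ref{lem:paths} and~\ref{lem:square} hold, with the same
proofs, when all walks and paths counted must start in a given set $S$ of
free nodes. The algorithm then sets $s_0(v)=1$ only for $v\in S$.

First run the original algorithm through round $L$. Each node that raises
an alarm is an endpoint of an augmenting path of length at most $L$. Flood
the minimum identifier of these nodes for $2L$ rounds, and let $S$ consist
of those that hear of no smaller one. With high probability $S$ is
nonempty. Each node is within distance $L$ of at most one member of $S$,
and it learns that member's identifier in $L$ more rounds. Now run the
algorithm from $S$ through round $L$, with fresh weights. With high
probability some node raises an alarm. Any such node has an augmenting
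path of length at most $L$ to a member of $S$, which must be the member
that it knows.
\end{remark}

\end{document}
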